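# Bandit Convex Optimization with an Arbitrary Memory Graph: Minimax Regret up to Logarithmic Factors in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Bandit Convex Optimization (BCO) with memory, a learner's loss depends on its past decisions, and the learner sees only the value of that loss. Existing guarantees summarize memory by one number, such as a window length or a discount factor. That summary can be far too coarse. In a recommendation system, for example, each user reacts to the few items shown to them, however many other users were served in between.

In this paper, we describe memory by a weighted graph on the $T$ rounds, whose weights bound the influence of each decision on each loss. We assume that the graph is known, the total weight on each loss is bounded, the losses are bounded and convex, and the adversary is oblivious. Memory need not fade, have bounded length, or be time-invariant. For every such graph, we determine the minimax policy regret up to factors polynomial in the dimension and $\log T$. It is the sum of two explicit quantities: a delay term, which also characterizes full feedback, and an exploration term, which is defined by cuts in the graph. As an application, we find the optimal regret for any known schedule of users with discounted memories. Our bandit upper bound uses minimax duality and does not give an efficient algorithm.

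## CCS CONCEPTS

• **Theory of computation** → **Online learning theory**; • **Mathematics of computing** → **Network flows**.

## KEYWORDS

Bandit Convex Optimization, Policy Regret, Memory, Graph Cuts

## 1 INTRODUCTION

Many sequential decisions keep affecting a system long after they are made. Online Convex Optimization (OCO) with memory models this by letting each loss depend on earlier decisions as well as the current one. The learner is compared with the best fixed decision, evaluated on the history that this decision would have produced. Kumar et al. [15] allow the dependence to reach back to the first round. Cha [8] adds bandit feedback and gives an $O(T^{2/3})$ bound for geometrically discounted memory, by truncating the history and holding each decision for many consecutive rounds. That paper asks whether its structural assumptions can be removed, whether the reduction to finite memory can be avoided, and whether its rate is tight against an oblivious adversary.

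Recommendation systems, the motivating application of [8], show why these questions matter. A service interleaves many users, and each remembers only their own recommendations. The decisions that affect a given loss are therefore scattered through the past, in a pattern that changes every round. Some users leave quickly and others stay. A window length records none of this, and there is no reason for a good batch of rounds to be consecutive.

In this paper, we let the influence of decision $s$ on loss $t$ be bounded by a known weight $w_{ts}$, and we require only that the weights on each loss have bounded sum. For bounded convex losses and an oblivious adversary, we prove that the minimax regret is
$$\mathcal D+\mathcal E$$
up to factors polynomial in the dimension and $\log T$. The delay term $\mathcal D$ measures how much loss is committed before anything is revealed about it. The exploration term $\mathcal E$ measures the cost of finding out what a fixed decision would have lost. To test a decision in round $t$, the learner plays it on a set of rounds. That set should contain most of what round $t$ remembers, cut few edges, and leave room for other tests. Our lower bound shows that no learner can avoid this trade-off.

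For a concrete case, suppose that users with discounted memories arrive in cohorts of $N$, and each cohort is served in rotation $n\ge2$ times. In fixed dimension, the minimax regret is $\tilde\Theta(\sqrt{NT}+\min\{\sqrt{nT},T^{2/3}\})$. The bound obtained from the memory length is $\tilde O(N^{1/3}T^{2/3})$.

### 1.1 Related work

Anava et al. [1] study OCO with finite memory. Kumar et al. [15] treat unbounded memory with a bound that is tight in the worst case. Recently, Qiu et al. [18] and Jacobsen et al. [12] allow a known window whose length varies with time. These works assume full or gradient feedback.

With bandit feedback, the mini-batching of Arora et al. [3] turns a $\sqrt T$ algorithm into one with regret $\tilde O(m^{1/3}T^{2/3})$ for memory length $m$. The best memoryless bound that we know of is $\tilde O(d^{3/2}\sqrt T)$ [4]. Dekel et al. [9] prove an $\tilde\Omega(T^{2/3})$ lower bound for switching costs, where the memory graph is a path. We extend their multi-scale Gaussian noise to all graphs using Räcke's decomposition [5, 19], together with a flow construction of the kind used for improving graph partitions [2]. To our knowledge, no earlier work characterizes regret for general memory graphs.

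Our upper bound borrows several ideas: one-point gradient estimates [10], the passage to a Bayesian problem [6], lower surrogates that gain from curvature [7, 16], and restarts paid for by negative regret [4, 7, 11]. Ending an epoch when the accumulated gradient is large appears in [18]. Our tests resemble cluster-randomized experiments [13, 20], whose minimax theory is studied in [14]; those works concern estimation error. The splitting of large and small coefficients at the end of Section 3.1 follows Montgomery-Smith [17].

## 2 PRELIMINARIES

Let $T\ge2$ and $L=1+\lceil\log_2T\rceil$. We write $a\lesssim b$ if $a\le C(dL)^Cb$ for an absolute constant $C$. Norms are Euclidean or Frobenius, except for the nuclear norm $\|\cdot\|_*$. The unit ball is $\mathbb B$.

**Definition 2.1.** A *memory graph* $W$ consists of weights $w_{ts}\ge0$ for $1\le s\le t\le T$, with $w_{tt}=1$ and $\sum_{s<t}w_{ts}\le1$. For $U\subseteq[T]$, let
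$$w_t(U)=\sum_{s\in U,\,s\le t}w_{ts},\qquad \partial U=\sum_{s<t}w_{ts}\,|1_U(t)-1_U(s)|.$$

In round $t$, the learner chooses $x_t\in\mathcal X$ and observes only its loss $f_t(x_{1:t})$. We make the following assumptions:

1. $\mathcal X\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter 1.
2. The learner knows $W$.
3. The functions $f_t:\mathcal X^t\to[-1,1]$ are convex and are fixed before play begins.
4. $|f_t(x_{1:t})-f_t(x'_{1:t})|\le\sum_{s\le t}w_{ts}\|x_s-x'_s\|$.

Row sums as large as $\kappa\ge1$ can be rescaled to 1, which changes the minimax regret by a factor of at most $\kappa$. In the framework of [8, 15], a 1-Lipschitz function of $h_t=Ah_{t-1}+Bx_t$ satisfies Assumption 4 with $w_{ts}=\|A^{t-s}B\|$. Our lower bounds concern the whole class of losses allowed by the weights.

**Definition 2.2.** Let $\tilde f_t(x)=f_t(x,\dots,x)$. The *minimax regret* is
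$$\mathrm{Regret}^*(W)=\inf_{\text{learners}}\ \sup_{f_1,\dots,f_T}\ \mathbb E\Big[\sum_tf_t(x_{1:t})-\min_{x\in\mathcal X}\sum_t\tilde f_t(x)\Big].$$

A *dyadic interval* is a set of integers $(k2^j,(k+1)2^j]$ with $k\ge0$ and $0\le j<L$. Each round lies in $L$ of them. The binary expansion of $t$ partitions $(0,t]$ into at most $L$ of them.

**Definition 2.3.** Let $I(s,t)$ be the smallest dyadic interval containing $s$ and $t$. The *delay term* is
$$\mathcal D=\Big(\sum_Im_I^2\Big)^{1/2},\qquad\text{where}\quad m_I=\sum_{s\le t:\ I(s,t)=I}w_{ts}.$$

The singletons give $\mathcal D\ge\sqrt T$. For every $t_0$, Cauchy–Schwarz gives
$$\sum_{s<t_0\le t}w_{ts}\le\sum_{I\ni t_0}m_I\le\sqrt L\,\mathcal D.\tag{1}$$

**Definition 2.4.** For a probability distribution $\lambda$ on $[T]$ and $R>0$, the *price* of round $t$ is
$$\pi_t(\lambda,R)=\min_{U\subseteq[T]}\Big\{w_t(U^c)+\sqrt{\partial U/R+\lambda(U)}\Big\}.$$
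The *exploration term* $\mathcal E$ is the solution of $\max_\lambda\sum_t\pi_t(\lambda,\mathcal E)=\mathcal E$.

In words, a test on $U$ pays for the memory it misses, the edges it cuts, and the rounds it occupies. The set $[T]$ has value 1, and any set omitting $t$ has value at least 1. Hence $\pi_t\le1$, and some minimizer contains $t$. The maximum is continuous and nonincreasing in $R$, and uniform $\lambda$ makes it at least $\sqrt T$. So $\mathcal E$ is well defined and $\sqrt T\le\mathcal E\le T$.

## 3 ALGORITHM AND REGRET ANALYSIS

Our main result is the following.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every memory graph $W$ and under Assumptions 1–4,*
$$\frac{\mathcal D+\mathcal E}{CL^3}\ \le\ \mathrm{Regret}^*(W)\ \le\ C(dL)^C(\mathcal D+\mathcal E).$$

The learner plays in epochs and explores one ellipsoid in each. We first describe and analyze a single epoch. Section 3.2 chooses the ellipsoids, and Section 3.3 proves the lower bound.

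We begin by assigning each round a test set and a testing probability.

**Lemma 3.2.** *There are a total order $\prec$ on $[T]$, sets $U_t\ni t$, and probabilities $p_t\in[1/\mathcal E,1]$ such that, with $U_t^-=\{s\in U_t:s\preceq t\}$,*
$$p_t|U_t^-|\le1,\quad\ \sum_tw_t(U_t^c)\le L\mathcal E,\quad\ \sum_tp_t\,\partial U_t\le L\mathcal E,\quad\ \sum_t\frac1{p_t}\le L\mathcal E^2.$$

*Proof.* We rank the rounds from highest to lowest. Suppose $n$ rounds are unranked, and let $\lambda$ be uniform on them. One of them, say $t$, has $\pi_t(\lambda,\mathcal E)\le\epsilon:=\min\{1,\mathcal E/n\}$. Rank it next, let $U_t\ni t$ attain its price, and set $p_t=1/(\mathcal E\epsilon)$. This is at most 1 because $n\le\mathcal E^2$. Then
$$w_t(U_t^c)\le\epsilon,\qquad p_t\,\partial U_t\le p_t\mathcal E\epsilon^2=\epsilon,\qquad|U_t^-|\le n\epsilon^2\le\mathcal E\epsilon=1/p_t.$$
Now use $\epsilon\le\mathcal E/n$ and $\sum_{n\le T}1/n\le L$. □

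The tests estimate the following local description of a convex function.

**Definition 3.3.** Let $F$ be convex and Lipschitz on a convex set containing $\mathbb B$. Let $z$ be uniform in $\mathbb B$ and $u$ be uniform on its boundary. The *local model* of $F$ is
$$c=\mathbb EF(z),\qquad g=d\,\mathbb E[F(u)u],\qquad H=d\,\mathbb E[F(u)uu^\top]-c\,\mathrm{Id},$$
with remainder $\psi(y)=F(y)-c-\langle g,y\rangle+\operatorname{tr}H$.

**Lemma 3.4.** *The matrix $H$ is positive semidefinite and $\psi\ge0$. Moreover:*

*(i) $\psi(y)\ge\dfrac{y^\top Hy}{2(1+\|y\|)}-\operatorname{tr}H$ on the domain of $F$.*

*(ii) $\mathbb E\psi(z)$ and $\mathbb E\psi(u)$ are at most $2\operatorname{tr}H$, and so is $\psi(y)$ whenever $\|y\|\le1/(2d)$.*

The proof is in Appendix A.

Set $R=\mathcal D+\mathcal E$ and $r=1/(4d)$. At the start of an epoch, every test $i\in[T]$ independently draws $a_i\sim\mathrm{Bernoulli}(p_i)$ and is *active* if $a_i=1$. Write $\omega_i=a_i/p_i$. Each test also draws an independent *seed* $(\xi_i,\gamma_i,\kappa_i)$:

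| Probability | $\xi_i$ | $\gamma_i$ | $\kappa_i$ |
|---|---|---|---|
| 1/4 | uniform on the sphere | 0 | $4d\,(\xi_i,\ \xi_i\xi_i^\top)$ |
| 1/4 | uniform in $\mathbb B$ | 0 | $(0,\ -4\,\mathrm{Id})$ |
| 1/2 | 0 | 2 | $(0,0)$ |

Thus $\mathbb E\xi_i=0$, $\mathbb E\gamma_i=1$, $\|\kappa_i\|\le6d$, and $\mathbb E[F(\xi_i)\kappa_i]=(g,H)$.

The *owner* $o(t)$ of round $t$ is the highest-ranked active $i$ with $t\in U_i$. Its *shadow* $\sigma(t)$ is the highest-ranked active $i\ne t$ with $t\in U_i$, provided that this $i$ satisfies $i\prec t$. When either does not exist, we use a dummy index 0, ranked last, with seed $(0,1,0)$.

The learner maintains a parameter $\theta=(\mu,\delta_1,\dots,\delta_T)\in(\mathbb R^d)^{T+1}$. With $\delta_0=0$, put
$$y_i(\theta)=\xi_i+\gamma_i\mu+\delta_i,\qquad b_i(\theta)=y_i(\theta)-\mu.$$
The parameter lies in the compact convex set
$$\mathcal K=\big\{\theta:\ \|\mu\|\le r,\ \ y_i(\theta)\in\operatorname{conv}(\{\xi_i\}\cup2r\mathbb B)\text{ for all }i\big\},$$
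which contains 0. For a dyadic interval $I=(s,t]$, write $\Delta_I=\theta_t-\theta_s$. Let $M_t=\sum_{I\subseteq(0,t]}\|\Delta_I\|^2$.

**Algorithm 1** One Epoch of BCO with a Memory Graph

1. **Input:** a first round $t_0$, an affine bijection $\iota$ with $\iota(\mathbb B)\subseteq\mathcal X$, and $\Gamma\ge1$.
2. Draw fresh activations and seeds. Set $\theta_s=0$ for $s<t_0$.
3. **for** $t=t_0,\dots,T$ **do**
4. &emsp;Play $x_t=\iota(y_{o(t)}(\theta_{t-1}))$ and observe the loss $Y_t$.
5. &emsp;Set $\hat k_t=(\hat g_t,\hat H_t)=\omega_tY_t\kappa_{o(t)}$.
6. &emsp;Set $\hat\ell_t(\theta)=\langle\hat g_t,\ \mu+(1-p_t)b_{\sigma(t)}(\theta)\rangle$.
7. &emsp;Set $\theta_t=\arg\min_{\theta\in\mathcal K}\ \hat\ell_t(\theta)+R\sum_{s:\,(s,t]\text{ dyadic}}\|\theta-\theta_s\|^2$.
8. &emsp;Stop if $S_t:=r\|\sum_{s=t_0}^t\hat g_s\|+8\|\sum_{s=t_0}^t\hat H_s\|_*+\frac R2M_t\ge\Gamma R$.
9. **end for**

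Line 7 ties the new parameter to one earlier parameter at each time scale, which limits movement along edges of every length. Line 8 ends the epoch once the learner has gained enough to pay for a restart.

The corrections $\delta_i$ address a difficulty that consecutive batches avoid. A test may own many rounds after its result has been observed, so its seed becomes correlated with the stopping time. The corrections let the learner cancel the cost of an unlucky seed, and line 6 learns them from the higher-ranked tests that it shadows.

### 3.1 Regret Analysis

For vectors $e_t$, extended by zero where undefined, let $\|e\|_{\rm dy}^2=\sum_I\|\sum_{t\in I}e_t\|^2$. Every prefix sum of the $e_t$ has norm at most $\sqrt L\|e\|_{\rm dy}$. We need four deterministic properties of line 7, which are proved in Appendix A.

**Lemma 3.5.** *Run line 7 from $\theta_0=0$ with any $R>0$ and any affine losses $\hat\ell_t$, on any compact convex $\mathcal K\ni0$. For every $\tau\le T$, $\theta^*\in\mathcal K$, and sequence $e$:*

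*(i) $\sum_{t\le\tau}(\hat\ell_t(\theta_{t-1})-\hat\ell_t(\theta^*))+\frac R2M_\tau\le RL\|\theta^*\|^2+\frac1{2R}\sum_{t\le\tau}\|\nabla\hat\ell_t\|^2$.*

*(ii) $\sum_{s<t\le\tau}w_{ts}\|\theta_{t-1}-\theta_{s-1}\|\le2L\mathcal D\sqrt{M_{\tau-1}}$.*

*(iii) $|\sum_{t\le\tau}\langle e_t,\theta_{t-1}\rangle|\le2L\|e\|_{\rm dy}\sqrt{M_{\tau-1}}$.*

*(iv) For disjoint blocks $\delta_i$ of coordinates, $\sum_i\max_{t<\tau}\|\delta_i(\theta_t)\|^2\le LM_{\tau-1}$.*

Let $\tau$ be the last round of the epoch. Let $(c_t,g_t,H_t,\psi_t)$ be the local model of $F_t=\tilde f_t\circ\iota$, and write $k_t=(g_t,H_t)$. Note that $\|g_t\|\le d$ and $\operatorname{tr}H_t\le2d$. In this subsection, sums over $t$ start at $t_0$.

**Theorem 3.6.** *There is a number $1\le P\lesssim1$, independent of $\Gamma$, with the following property. Fix the losses and the decisions before $t_0$. Suppose the observations satisfy $|Y_t|\le1$ and $|Y_t-f_t(x_{1:t})|\le3/T$. Then:*

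*(a) $\|\sum_{t\le\tau}\hat k_t\|\le P\Gamma R$.*

*(b) $\mathbb E\|\sum_{t\le\tau}(\hat k_t-k_t)\|\le P\sqrt\Gamma R$.*

*(c) $\mathbb E\sum_{t\le\tau}\big(f_t(x_{1:t})-c_t-9\operatorname{tr}H_t\big)\le\Gamma R\big(\Pr[\tau=T]-\tfrac34\big)+P\sqrt\Gamma R$.*

*Proof.* The stopping rule gives $S_{\tau-1}<\Gamma R$, and in particular $M_{\tau-1}\le2\Gamma$. Since $\|\hat k_\tau\|\le6d\mathcal E$, part (a) follows.

**Estimation error.** For $t_0\le t\le T$, define the ideal estimate $k_t^\circ=(g_t^\circ,H_t^\circ)=\omega_tF_t(\xi_{o(t)})\kappa_{o(t)}$. Let $\Omega_i=\sum_{t\le T:\,o(t)=i}\omega_t$ and $\Omega^2=\sum_i\Omega_i^2$.

If $\omega_t\ne0$ and $o(t)=i$, then $a_i=1$ and $t\in U_i^-$. Expanding the squares and applying Lemma 3.2,
$$\mathbb E\Omega^2\le\sum_t\frac1{p_t}+\sum_i\big(2|U_i^-|+p_i|U_i^-|^2\big)\le4L\mathcal E^2.$$
Write $k_t^\circ-k_t=(\omega_t-1)k_t+(k_t^\circ-\omega_tk_t)$. The first terms are independent and centered. Given the activations, the second terms are centered and independent across owners. Therefore
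$$\mathbb E\|k^\circ-k\|_{\rm dy}^2\le36d^2L\Big(\sum_t\frac1{p_t}+\mathbb E\Omega^2\Big)\lesssim R^2.\tag{2}$$

Next, let $\beta_t=\sum_{s=1}^tw_{ts}\,1[s<t_0\text{ or }o(s)\ne o(t)]$. Two rounds have different owners only if some active $U_i$ separates them. If $s\in U_t$, this $i$ differs from $t$, so $a_i$ is independent of $\omega_t$. By (1) and Lemma 3.2,
$$\mathbb E\sum_{t\le T}\beta_t\le\sqrt L\mathcal D+L\mathcal E,\qquad\mathbb E\sum_{t\le T}\omega_t\beta_t\le\sqrt L\mathcal D+2L\mathcal E.\tag{3}$$

If $\kappa_i\ne0$, then $\gamma_i=0$. As $\iota$ is $\frac12$-Lipschitz, every round $s$ of the epoch owned by such an $i$ has $\|x_s-\iota(\xi_i)\|\le\|\delta_i(\theta_{s-1})\|$. Assumption 4, Lemma 3.5(iv), and Cauchy–Schwarz now give
$$\sum_{t\le\tau}\|\hat k_t-k_t^\circ\|\le6dQ,\qquad Q:=\sum_{t\le T}\omega_t(\beta_t+3/T)+2\sqrt{2L\Gamma}\,\Omega.\tag{4}$$
The variable $Q$ depends only on the activations. Define
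$$\mathrm{Err}=\max_{t'\le T}\Big\|\sum_{t\le t'}(k_t^\circ-k_t)\Big\|+6dQ.$$
It bounds $\|\sum_{t\le t'}(\hat k_t-k_t)\|$ for every $t'\le\tau$, and $\mathbb E\,\mathrm{Err}\lesssim\sqrt\Gamma R$ by (2) and (3). This proves (b).

**Reduction of (c).** Let $\ell_t(\theta)=\langle g_t,y_{o(t)}(\theta)\rangle$. Lemma 3.4(ii) and the convexity of $\psi_t$ give
$$\tilde f_t(x_t)\le c_t+\ell_t(\theta_{t-1})+\operatorname{tr}H_t+\psi_t(\xi_{o(t)}).$$
We will prove three inequalities:
$$\mathbb E\sum_{t\le\tau}\big(f_t(x_{1:t})-\tilde f_t(x_t)\big)\lesssim\sqrt\Gamma R,\tag{5}$$
$$\mathbb E\sum_{t\le\tau}\psi_t(\xi_{o(t)})-\frac{\Gamma R}4\lesssim\sqrt\Gamma R,\tag{6}$$
$$\mathbb E\Big[\sum_{t\le\tau}\ell_t(\theta_{t-1})+r\Big\|\sum_{t\le\tau}g_t\Big\|+\frac R2M_\tau\Big]\lesssim\sqrt\Gamma R.\tag{7}$$
They imply (c), because
$$r\Big\|\sum_{t\le\tau}g_t\Big\|+8\sum_{t\le\tau}\operatorname{tr}H_t+\frac R2M_\tau\ \ge\ S_\tau-9\sqrt d\,\mathrm{Err}\ \ge\ \Gamma R\,1[\tau<T]-9\sqrt d\,\mathrm{Err}.$$

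**Proof of (5).** Two rounds of the epoch with the same owner satisfy $\|x_t-x_s\|\le2\|\theta_{t-1}-\theta_{s-1}\|$. All other pairs are counted by $\beta_t$. Apply (3) and Lemma 3.5(ii).

**Proof of (6).** Condition on the activations. Let $h_t=\sum_{t_0\le s<t}\operatorname{tr}H_s$. If $t\le\tau$, the stopping rule gives $h_t\le\Gamma R/8+\sqrt d\,\mathrm{Err}$.

Let $i=o(t)$, and let $\mathrm{Err}_i$ be the value of $\mathrm{Err}$ when $\kappa_i$ is replaced by zero. It is independent of $\xi_i$. The replacement changes $\mathrm{Err}$ by at most $6d\Omega_i\le6dQ$, so $\mathrm{Err}\le2\,\mathrm{Err}_i\le4\,\mathrm{Err}$. By Lemma 3.4(ii),
$$\mathbb E\big[\psi_t(\xi_i)1[t\le\tau]\big]\le\mathbb E\psi_t(\xi_i)\cdot\Pr\Big[h_t\le\frac{\Gamma R}8+2\sqrt d\,\mathrm{Err}_i\Big]\le2\operatorname{tr}H_t\cdot\Pr\Big[h_t\le\frac{\Gamma R}8+4\sqrt d\,\mathrm{Err}\Big].$$
For any $z\ge0$, we have $\sum_t\operatorname{tr}H_t\,1[h_t\le z]\le z+2d$. Summing over $t$ proves (6).

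**Proof of (7).** Let $\ell_t^\circ$ be $\hat\ell_t$ with $g_t^\circ$ in place of $\hat g_t$. On $\mathcal K$ we have $|\hat\ell_t-\ell_t^\circ|\le\|\hat g_t-g_t^\circ\|$. Put $e_t=\nabla(\ell_t-\ell_t^\circ)$. Since $\|\nabla\hat\ell_t\|\le12d\omega_t$, Lemma 3.5(i), Lemma 3.5(iii), and (4) give, for every $\theta^*\in\mathcal K$,
$$\sum_{t\le\tau}\big(\ell_t(\theta_{t-1})-\ell_t(\theta^*)\big)+\frac R2M_\tau\le RL\|\theta^*\|^2+\frac{72d^2}R\sum_t\omega_t^2+\big(2L\sqrt{2\Gamma}+\sqrt L\|\theta^*\|\big)\|e\|_{\rm dy}+12dQ.\tag{8}$$
We have $\mathbb E\sum_t\omega_t^2\le L\mathcal E^2$. It remains to bound $\|e\|_{\rm dy}$ and to choose $\theta^*$.

Let $B_iv$ be the gradient of $\theta\mapsto\langle v,b_i(\theta)\rangle$. For $i\ge1$, it has $(\gamma_i-1)v$ in the $\mu$ block and $v$ in the $\delta_i$ block. Also $B_0=0$. Let $\kappa_t'$ be the first component of $\kappa_t$, and define
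$$n_t=(1-a_t)g_t-(1-p_t)\omega_tF_t(\xi_t)\kappa_t'.$$
The definitions give $b_{o(t)}=1[o(t)\succeq t]\,b_{o(t)}+(1-a_t)b_{\sigma(t)}$. They also give $o(t)=t$ whenever $a_t=1$ and $\sigma(t)\ne0$. Hence
$$e_t=(g_t-g_t^\circ,0,\dots,0)+1[o(t)\succeq t]\,B_{o(t)}g_t+B_{\sigma(t)}n_t.$$
Each of these three sequences has $\mathbb E\|\cdot\|_{\rm dy}^2\lesssim R^2$:

- For the first, this follows from (2).
- For the second, condition on the activations. Contributions of distinct owners are orthogonal in expectation, and owner $i$ contributes only on $U_i^-$. This gives the bound $2d^2L\sum_ip_i|U_i^-|^2\le2d^2L^2\mathcal E^2$.
- For the third, $n_t$ is a centered function of the activation and seed of test $t$, with $\mathbb E\|n_t\|\le5d$ and $\mathbb E\|n_t\|^2\le17d^2/p_t$. The map $B_{\sigma(t)}$ depends only on tests $i\ne t$ with $t\in U_i$. If $t\prec t'$ and $t\notin U_{t'}$, then $n_{t'}$ is independent of the other three factors in $\langle B_{\sigma(t)}n_t,B_{\sigma(t')}n_{t'}\rangle$, so this term has mean zero. At most $\sum_{t'}|U_{t'}^-|\le L\mathcal E^2$ pairs remain, and each has mean at most $50d^2$ in absolute value.

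To choose $\theta^*$, condition on the activations and fix a possible last round $t'$. Put
$$G=\sum_{t\le t'}g_t,\qquad G_i=\sum_{t\le t':\,o(t)=i}g_t\quad(i\ge1),\qquad\Lambda=4\sqrt L/r.$$
If at most $\Lambda^2$ of the $G_i$ are nonzero, set $\epsilon_i=1[G_i\ne0]$. Otherwise, set $\epsilon_i=\min\{1,\|G_i\|/h\}$, with $h>0$ chosen by continuity so that $\sum_i\epsilon_i^2=\Lambda^2$. None of these quantities depends on the seeds. Reading $0/0$ as 0, define $\theta^*$ by
$$\mu=-r\frac G{\|G\|},\qquad y_i(\theta^*)=(1-\epsilon_i)(\xi_i+\gamma_i\mu)+\epsilon_i\Big(\mu-r\frac{G_i}{\|G_i\|}\Big).$$
Then $\theta^*\in\mathcal K$ and $\|\delta_i\|\le2\epsilon_i$, so $\|\theta^*\|\le1+2\Lambda$. Moreover,
$$\sum_{t\le t'}\ell_t(\theta^*)+r\|G\|=\sum_i(1-\epsilon_i)\langle G_i,\xi_i+(\gamma_i-1)\mu\rangle-r\sum_i\epsilon_i\|G_i\|.\tag{9}$$

In the first case, (9) is nonpositive. In the second, the subtracted term is at least $rh\Lambda^2$, while the other summands are independent, centered, and bounded by $2h\epsilon_i$. By Hoeffding's inequality, (9) is positive with probability at most $e^{-r^2\Lambda^2/8}\le T^{-2}$.

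So, with probability at least $1-1/T$, (9) is nonpositive for every $t'$, and we use the comparator for $t'=\tau$ in (8). Otherwise we use $\theta^*=0$, for which the left side of (9) is at most $2dT$. Taking expectations proves (7). □

### 3.2 Beyond One Epoch

We now choose the ellipsoids. There may be many epochs, but the negative term in Theorem 3.6(c) will pay for each restart.

*Proof of the upper bound in Theorem 3.1.* Round every decision to a finite $1/T$-net of $\mathcal X$, and round every observation toward zero to a multiple of $1/T$. This costs at most 2 in regret and meets the condition on $Y_t$ in Theorem 3.6. The learner now has finitely many deterministic strategies. By the minimax theorem, it suffices to bound the expected regret when the loss sequence is drawn from a known, finitely supported prior.

Let $x^*$ be the best fixed decision, and let $X'$ be uniform on $\mathcal X$ and independent of everything else. We compete with $X=(1-1/T)x^*+X'/T$, which costs at most 2 more. Let $\mathbb E_j$ condition on everything the learner has seen or drawn before epoch $j$, and define
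$$\Phi_j=\min\{\mathbb E_j\|AX-b\|:\ \det A=1,\ b\in\mathbb R^d\}.$$
The minimum exists because $X$ has a conditional density, so the objective is a norm on $(A,b)$.

Let $\varrho$ be the radius of a ball with the volume of $\mathcal X$. John's theorem gives $\Phi_j\le d\varrho$. Any ball of radius $\varrho/(2T)$ contains $AX'/T$ with probability at most $1/2$, so $\Phi_j\ge\varrho/(4T)$.

**Phases.** Let $K=1000d^2$. We group the epochs into phases. A phase starting at epoch $i$ fixes the coordinates $v=K(AX-b)/\Phi_i$, where $(A,b)$ attains $\Phi_i$. It continues as long as
$$\mathbb E_j\|v\|\le2K\quad\text{and}\quad\mathbb E_j|\langle u,v\rangle-s|\ge\frac K{3d}\ \text{ for all unit }u\text{ and all }s\in\mathbb R.\tag{10}$$
When (10) fails, epoch $j$ starts a new phase.

The ratio $q_j=\mathbb E_j\|v\|/K$ is a martingale with $q_i=1$, and $\Phi_j/\Phi_i\le q_j$. We claim that
$$\ln(\Phi_j/\Phi_i)\le q_j-1-\frac{0.3}d\,1[(10)\text{ fails}].\tag{11}$$
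We always have $\ln q_j\le q_j-1$, with slack at least $1-\ln2>0.3$ if $q_j>2$. If the second condition fails, apply the volume-preserving map
$$v\mapsto4^{-1/d}\big(v+3(\langle u,v\rangle-s)u\big).$$
It gives $\Phi_j/\Phi_i\le4^{-1/d}(q_j+1/d)$, and $\ln4-1>0.3$. This proves (11).

Taking $j=i$ shows that (10) holds at the start of a phase. Summing (11) over the ends of the phases and using optional stopping shows that the expected number of phases is at most $1+4d\ln(4dT)$.

**The ellipsoid.** In epoch $j$, we use the local coordinates $y=v-\mathbb E_jv$, and $\iota$ maps these coordinates back to decisions. For every unit $u$, the centered variable $\langle u,y\rangle$ has $\mathbb E_j\langle u,y\rangle_+\ge K/(6d)\ge1$. Hence $\iota(\mathbb B)\subseteq\mathcal X$, and we may run Algorithm 1. By (10) and Cauchy–Schwarz,
$$\mathbb E_j\frac{\langle u,y\rangle^2}{3K+\|v\|}\ge\frac{(K/3d)^2}{5K}\ge22.\tag{12}$$

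**The regret of an epoch.** With $\bar v=(1,v)$, define
$$\Theta=\Big(v,\ \frac{\bar v\bar v^\top}{3K+\|v\|}\Big),\qquad\Theta_j=\mathbb E_j\Theta.$$
The vector $\Theta$ is fixed throughout the phase and has $\|\Theta\|\le1+2\|v\|$. In particular, $\mathbb E_j\|\Theta\|\le5K$.

Since $y$ is linear in $\bar v$, there is a linear map $\mathcal L$, known at the start of the epoch and of norm at most $3K^2$, such that
$$\langle\mathcal L(G,H),\Theta\rangle=\langle G,v\rangle+\frac{y^\top Hy}{2(3K+\|v\|)}.$$
Let $c$, $k=(G,H)$, and $\hat k$ be the sums of $c_t$, $k_t$, and $\hat k_t$ over the epoch. As $1+\|y\|\le3K+\|v\|$, Lemma 3.4(i) and (12) give
$$\sum_{t\in\text{epoch }j}\tilde f_t(X)\ \ge\ c-2\operatorname{tr}H+\langle G,y\rangle+\frac{y^\top Hy}{2(3K+\|v\|)}\ \ge\ c+9\operatorname{tr}H+\langle\mathcal Lk,\Theta-\Theta_j\rangle.$$

Put $P_1=30K^3P$. Theorem 3.6(b) holds conditionally on the past, the losses, and $X'$. So replacing $k$ by $\hat k$ in the last inner product costs at most $P_1\sqrt\Gamma R$ in expectation. Since $\hat k$ is known after the epoch, we may then replace $\Theta$ by $\Theta_{j+1}$, computed in the same coordinates. By Theorem 3.6(a) and (c), the conditional expected regret of the epoch against $X$ is at most
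$$\Gamma R\big(\Pr\nolimits_j[\text{epoch }j\text{ is last}]-\tfrac34\big)+2P_1\sqrt\Gamma R+P_1\Gamma R\,\mathbb E_j\|\Theta_{j+1}-\Theta_j\|.\tag{13}$$

**Summing over epochs.** Let $\varphi(\Theta)=\|\Theta\|^2$ for $\|\Theta\|\le6K$, and $\varphi(\Theta)=12K\|\Theta\|-36K^2$ otherwise. Write $Z=\Theta_{j+1}-\Theta_j$ and
$$V_j=\varphi(\Theta_{j+1})-\varphi(\Theta_j)-\langle\nabla\varphi(\Theta_j),Z\rangle.$$
The function $\varphi$ is convex, and it is quadratic within distance 1 of $\Theta_j$. Thus $V_j\ge\min\{\|Z\|^2,\|Z\|\}$, which gives $\|Z\|\le1/(4P_1)+4P_1V_j$.

Choose $\Gamma=16P_1^2$. Then (13) is at most
$$\Gamma R\Pr\nolimits_j[\text{epoch }j\text{ is last}]+4P_1^2\Gamma R\,\mathbb E_jV_j.$$
Within a phase starting at $i$, the $V_j$ telescope in expectation to at most $\mathbb E_i\varphi(\Theta)\le36K^2$. The total expected regret is therefore at most
$$4+\Gamma R+144K^2P_1^2\Gamma R\,\big(1+4d\ln(4dT)\big)\lesssim R.\qquad□$$

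### 3.3 A Matching Lower Bound

We use the following form of Räcke's theorem. The cited papers prove a stronger statement about multicommodity flows, and this form follows by max-flow min-cut.

**Theorem 3.7** ([5, 19]). *For every connected weighted graph on $n\ge2$ vertices, there is a tree of diameter $O(\log n)$, whose leaves are the vertices, with the following property. Give each tree edge the weight of the cut that it induces in the graph. Then any vertex set $U$ can be separated from its complement by deleting tree edges of total weight at most $\alpha=O(\log^4n)$ times the weight of the graph cut around $U$.*

*Proof of the lower bound in Theorem 3.1.* Projecting onto a diameter gives an affine 1-Lipschitz map from $\mathcal X$ onto $[0,1]$. Let $z_t$ be the image of $x_t$.

**The delay term.** Draw independent uniform signs $\chi_I$, and set
$$f_t=\sum_{s\le t}w_{ts}\,\chi_{I(s,t)}\,(z_s-\tfrac12).$$
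If $s<t$, then $s$ lies in the left half of $I(s,t)$, while the sign of that interval appears only in losses from its right half. The sign $\chi_{\{t\}}$ appears only in $f_t$. So $z_s$ is always independent of $\chi_{I(s,t)}$, even with full feedback, and the learner's expected loss is zero. The best fixed decision loses $-\frac12|\sum_I\chi_Im_I|$. Khintchine's inequality gives
$$\mathrm{Regret}^*(W)\ge\mathcal D/\sqrt8.\tag{14}$$

**The signal.** Let $\lambda$ attain the maximum in Definition 2.4, and write $\pi_t=\pi_t(\lambda,\mathcal E)$. Regard $W$ as undirected, and join a new vertex $\star$ to each round $s$ with weight $\mathcal E(\lambda_s+1/T)$. For $U\subseteq[T]$, let $\partial^+U$ be the cut weight in this graph.

Suppose $\pi_t>0$. From $\sqrt x\le\pi_t/2+x/(2\pi_t)$ we get
$$w_t(U^c)+\frac{\partial^+U}{2\mathcal E\pi_t}\ge\frac{\pi_t}2\qquad\text{for all }U\subseteq[T].$$
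Divide all edge weights by $2\mathcal E\pi_t$, and add a source with an arc of capacity $w_{ts}$ to each $s\le t$. By max-flow min-cut, there is a flow of value $\pi_t/2$ from the source to $\star$. Let $\nu_{ts}$ be its value on the arc to $s$, and let $\nu_t(S)=\sum_{s\in S}\nu_{ts}$. Then
$$0\le\nu_{ts}\le w_{ts},\qquad\nu_t([T])=\frac{\pi_t}2,\qquad\nu_t(S)\le\frac{\partial^+S}{2\mathcal E\pi_t}\quad\text{for all }S\subseteq[T].\tag{15}$$
If $\pi_t=0$, set $\nu_t=0$. The signal is $u_t=\sum_s\nu_{ts}z_s$, and $\sum_tu_t\in[0,\mathcal E/2]$.

**The noise.** Apply Theorem 3.7 to the graph on $[T]\cup\{\star\}$, and root the tree at $\star$. Index each tree edge by the set $S\subseteq[T]$ of leaves below it. Every round lies in at most $h=O(L)$ of these sets. Define
$$V_{tS}=\nu_t(S)\sqrt{32\alpha\mathcal E/\partial^+S},\qquad\Sigma=\mathrm{Id}+VV^\top,\qquad\zeta\sim\mathcal N(0,\Sigma).$$
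By (15) and $\sum_S\nu_t(S)\le h\pi_t/2$, we have $\Sigma_{tt}\le1+8\alpha h=O(L^5)$. Take $\eta=c_0/L^3$ with a small absolute constant $c_0$, so that $\max_t|\eta\zeta_t|\le1$ with probability at least $1-1/T$.

For $\chi\in\{-1,1\}$, consider the losses
$$f_t=\frac14\Big[\sum_{s<t}w_{ts}|z_t-z_s|+\eta(\chi u_t+\zeta_t)\Big].$$
On the event above, they satisfy Assumptions 3 and 4. Extend the learner arbitrarily to observations outside $[-1,1]$. Its regret never exceeds $T$, so the exceptional event contributes at most 1 in expectation. With $J(z)=\sum_{s<t}w_{ts}|z_t-z_s|$, the regret equals
$$\tfrac14\Big(J(z)+\eta\sum_tu_t\Big)\ \text{ if }\chi=1,\qquad\tfrac14\Big(J(z)+\eta\Big(\frac{\mathcal E}2-\sum_tu_t\Big)\Big)\ \text{ if }\chi=-1.\tag{16}$$

**The information.** Given $U\subseteq[T]$, delete the tree edges provided by Theorem 3.7. Label a tree node 1 if it remains connected to $U$, and 0 otherwise. Taking differences of labels along the edges writes $1_U=\sum_Sc_S1_S$, with $c_S\in\{0,\pm1\}$ and $\sum_S|c_S|\partial^+S\le\alpha\,\partial^+U$.

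Integrating over the level sets of $z\in[0,1]^T$ gives
$$z=\sum_Sc_S1_S,\qquad|c_S|\le1,\qquad\sum_S|c_S|\,\partial^+S\le\alpha\big(J(z)+2\mathcal E\big).$$
Thus $u=V\beta$ with $\beta_S=c_S\sqrt{\partial^+S/(32\alpha\mathcal E)}$. Since $V^\top\Sigma^{-1}V$ has operator norm at most 1, every sequence of decisions satisfies
$$u^\top\Sigma^{-1}u\le\|\beta\|^2\le\frac{J(z)+2\mathcal E}{32\mathcal E}.\tag{17}$$

Fix the learner's internal randomness. Its observations are equivalent to $\chi u_t+\zeta_t$, where $u_t$ is determined by earlier observations. Write $\Sigma=NN^\top$ with $N$ lower triangular. Multiplying by $N^{-1}$ turns the observations into the predictable means $\chi(N^{-1}u)_t$ plus independent standard Gaussians. By the chain rule, the laws $P_\pm$ of the interaction for $\chi=\pm1$ satisfy
$$\mathrm{KL}(P_+\|P_-)=2\,\mathbb E_+[u^\top\Sigma^{-1}u].$$
This identity also holds after averaging over the internal randomness.

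If $\mathbb E_+J(z)\ge\mathcal E$, the expected regret for $\chi=1$ is at least $\mathcal E/4$. Otherwise, (17) bounds the divergence by $3/16$, and Pinsker's inequality bounds the total variation distance by $1/2$. The two expectations of (16) then sum to at least $\eta\mathcal E/16$. In both cases, $\mathrm{Regret}^*(W)\ge\eta\mathcal E/32-1$. Combining this with (14), which also gives $\mathrm{Regret}^*(W)\ge1/2$, completes the proof. □

## 4 APPLICATIONS

In this section, we draw three consequences of the analysis.

**4.0.1 Full feedback.** The delay term alone determines the regret when the learner sees each loss function.

**Corollary 4.1.** *Under Assumptions 1–4 with full feedback, the minimax regret lies between $\mathcal D/\sqrt8$ and $5L^{3/2}\mathcal D$, in every dimension.*

*Proof.* The lower bound is (14). For the upper bound, translate so that $0\in\mathcal X$. Run line 7 on $\mathcal K=\mathcal X$, playing $x_t=\theta_{t-1}$ and using a subgradient of $\tilde f_t$ at $x_t$ of norm at most 2. By Lemma 3.5(i) and (ii), the regret is at most
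$$RL+\frac{2T}R-\frac R2M_T+2L\mathcal D\sqrt{M_T}\ \le\ RL+\frac{2T+2L^2\mathcal D^2}R.$$
Take $R=\sqrt L\mathcal D$. □

**4.0.2 Users with discounted memories.** Suppose each round serves one user, according to a known schedule, and user $u$ makes $n_u$ visits. Let $w_{ts}=(1-\rho)\rho^k$ when $s$ is the $k$-th most recent earlier visit of the user served at $t$, where $\rho\in(0,1)$. Different users are not joined by edges.

**Corollary 4.2.** *For fixed $d$ and $\rho$, every schedule has*
$$\mathrm{Regret}^*(W)=\tilde\Theta\Big(\mathcal D+\min_{S\subseteq\text{users}}\Big\{\Big(\sum_{u\in S}n_u\Big)^{2/3}+\Big(\sum_{u\notin S}n_u^2\Big)^{1/2}\Big\}\Big).$$

*Proof.* Write $n_S=\sum_{u\in S}n_u$ and $q^2=\sum_{u\notin S}n_u^2$.

For a visit of $u\notin S$, take $U$ to be all visits of $u$. By Cauchy–Schwarz, these prices sum to at most $q$. For a visit $t$ of $u\in S$, take the last $O(\log T)$ visits of $u$ up to $t$. Then $w_t(U^c)\le1/T$ and $\partial U=O(1)$, and each round lies in $O(\log T)$ of these sets. Hence
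$$\mathcal E\le q+1+O\big(n_S/\sqrt{\mathcal E}+\sqrt{n_S\log T}\big),$$
so $\mathcal E=\tilde O(q+n_S^{2/3})$.

Conversely, a set containing a visit $t$ of $u$ either contains all visits of $u$ or has boundary at least $c=\rho(1-\rho)$. So $\pi_t(\lambda,\mathcal E)\ge\min\{\sqrt{c/\mathcal E},\sqrt{\lambda_u}\}$, where $\lambda_u$ is the mass of the visits of $u$. Let $S=\{u:n_u>\sqrt{\mathcal E}\}$.

- Taking $\lambda_u=n_u^2/q^2$ outside $S$ gives $\mathcal E\ge\min\{\sqrt c\,q^2/\mathcal E,\ q\}$.
- Taking $\lambda_u=n_u/n_S$ on $S$ gives $\mathcal E\ge\min\{n_S\sqrt{c/\mathcal E},\ \mathcal E^{1/4}\sqrt{n_S}\}$.

Therefore $q+n_S^{2/3}=O(\mathcal E)$. □

The proof shows that it suffices to test occasional users over their whole stay, and frequent users on short stretches of their visits.

For the cohorts of Section 1, we have $m_I=O(N)$ and $\sum_Im_I\le2T$. Also, at least $T/2$ edges of length $N$ and constant weight are assigned to the $O(T/N)$ dyadic intervals that are longer than $N$ and meet $[T]$. Thus $\mathcal D=\Theta(\sqrt{NT})$, and the rate stated there follows.

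**4.0.3 Time-invariant memory.** Finally, let $w_{ts}=w_{t-s}$, where the sequence $w_k$ need not be monotone. For finite $V\subset\mathbb Z$, put $\beta(V)=\sum_{k\ge0,\,k\notin V}w_k$ and $\partial_{\mathbb Z}V=\sum_{k\ge1}w_k|V\triangle(V+k)|$.

**Corollary 4.3.** *If $d$ is fixed and $w_k=0$ for $k>T/2$, then $\mathrm{Regret}^*(W)=\tilde\Theta(\mathcal D+\mathcal E_0)$, where*
$$\mathcal E_0=\inf_V\Big\{T\beta(V)+(T^2\partial_{\mathbb Z}V)^{1/3}+\sqrt{T|V|}\Big\}.$$

*Proof.* The sets $(t-V)\cap[T]$ give $\mathcal E\le T\beta(V)+T\sqrt{\partial_{\mathbb Z}V/\mathcal E}+\sqrt{T|V|}$, so $\mathcal E=O(\mathcal E_0)$.

For the converse, extend the graph to $\mathbb Z$, and let $b_s$ be the weight joining $s\in[T]$ to the outside of $[T]$. Applying (1) at the midpoint gives $b:=\sum_sb_s=2\sum_kkw_k\le2\sqrt L\mathcal D$. Let $R=\mathcal E+2b$, and choose a distribution with $\lambda_s\ge1/(2T)+b_s/R$. For $V=t-U$,
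$$w_t(U^c)\ge\beta(V)-b_t,\qquad\partial U/R+\lambda(U)\ge\partial_{\mathbb Z}V/R+|V|/(2T).$$
Since $\sum_t\pi_t(\lambda,R)\le\mathcal E$, some $V$ satisfies $\beta(V)+\sqrt{\partial_{\mathbb Z}V/R+|V|/(2T)}\le R/T$. Hence $\mathcal E_0\le4R$. □

## 5 CONCLUSION

For every known memory graph with bounded row sums, we have determined the minimax regret of BCO against an oblivious adversary, up to factors polynomial in $d$ and $\log T$. The cost of memory has two parts. Delay is paid under any feedback. Exploration is the additional cost of bandit feedback, and it is governed by the cuts of the graph.

### 5.1 Future Work

Algorithm 1 is explicit, but the choice of ellipsoids in Section 3.2 relies on a prior obtained by duality. An efficient choice remains open. Our polynomial in $d$ is also large, and we have not tried to optimize it.

A second direction is to reveal the graph online, as when a service learns of each user only on arrival. Our test sets are computed from the entire graph, and we do not know what it costs to choose them without it.

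## A DEFERRED PROOFS

### A.1 Proof of Lemma 3.4

Extend $F$ to a convex Lipschitz function on $\mathbb R^d$. All quantities in the lemma are continuous under uniform convergence, so by mollifying we may assume that $F$ is smooth. The divergence theorem gives
$$g=\mathbb E\nabla F(z),\qquad H=\mathbb E[\nabla F(z)z^\top]=\mathbb E\Big[\frac{1-\|z\|^2}2\nabla^2F(z)\Big].$$
So $H$ is positive semidefinite, and
$$\psi(y)=\mathbb E\big[F(y)-F(z)-\langle\nabla F(z),y-z\rangle\big]=\mathbb E\int_0^1(1-s)(y-z)^\top\nabla^2F(z+s(y-z))(y-z)\,ds\ \ge0.$$

Substitute $z'=z+s(y-z)$. The integrand becomes $(1-s)^{-d-1}(y-z')^\top\nabla^2F(z')(y-z')$, on the region $\|z'-sy\|\le1-s$. This region contains all pairs with $z'\in\mathbb B$ and $s\le(1-\|z'\|)/(1+\|y\|)$. Since $1-\|z'\|\ge(1-\|z'\|^2)/2$,
$$\psi(y)\ge\frac1{1+\|y\|}\,\mathbb E\Big[\frac{1-\|z\|^2}2(y-z)^\top\nabla^2F(z)(y-z)\Big].$$
For positive semidefinite $A$ and $z\in\mathbb B$, we have $(y-z)^\top A(y-z)\ge\frac12y^\top Ay-\operatorname{tr}A$. This proves (i).

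The definitions give $\mathbb E\psi(z)=\operatorname{tr}H$ and $\mathbb E\psi(u)=(1+1/d)\operatorname{tr}H$. If $\|y\|\le1/(2d)$, the ball of radius $1-1/(2d)$ around $y$ lies in $\mathbb B$ and has at least half its volume. Jensen's inequality on that ball and $\psi\ge0$ give $\psi(y)\le2\operatorname{tr}H$. This proves (ii). □

### A.2 Proof of Lemma 3.5

(i) Strong convexity of the objective in line 7 gives
$$\hat\ell_t(\theta_t)-\hat\ell_t(\theta^*)\le R\sum_{I=(s,t]}\big(\|\theta^*-\theta_s\|^2-\|\theta^*-\theta_t\|^2-\|\Delta_I\|^2\big).$$
Summing over $t\le\tau$, the first two terms telescope separately for each of the $L$ interval lengths. The total is at most $RL\|\theta^*\|^2-RM_\tau$. Now add the inequalities
$$\hat\ell_t(\theta_{t-1})-\hat\ell_t(\theta_t)\le\frac R2\|\Delta_{\{t\}}\|^2+\frac1{2R}\|\nabla\hat\ell_t\|^2.$$

For the remaining parts, note that $\theta_{t-1}$ is the sum of $\Delta_I$ over the at most $L$ pieces in the binary partition of $(0,t-1]$.

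(ii) If $s,t\le\tau$ lie in a dyadic interval $J$, the partitions of $(0,s-1]$ and $(0,t-1]$ agree outside $J$. Hence $\|\theta_{t-1}-\theta_{s-1}\|\le2\sqrt{L\,M(J)}$, where $M(J)$ sums $\|\Delta_I\|^2$ over $I\subseteq J\cap(0,\tau-1]$. Since $\sum_JM(J)\le LM_{\tau-1}$, Cauchy–Schwarz against the $m_J$ gives the claim.

(iii) An interval $I$ that occurs in these partitions is a piece of $(0,t-1]$ exactly when $t$ lies in $I^+$, the next interval of the same length. Summing over such $I$,
$$\sum_{t\le\tau}\langle e_t,\theta_{t-1}\rangle=\sum_{I\subseteq(0,\tau-1]}\Big\langle\sum_{t\in I^+,\,t\le\tau}e_t,\ \Delta_I\Big\rangle.$$
At most $L$ of the intervals $I^+$ are truncated by $\tau$, and each truncation is a disjoint union of at most $L$ dyadic intervals. The squared norms of the inner sums therefore total at most $(1+L^2)\|e\|_{\rm dy}^2$. Apply Cauchy–Schwarz.

(iv) For $t<\tau$, Cauchy–Schwarz gives $\|\delta_i(\theta_t)\|^2\le L\sum_{I\subseteq(0,\tau-1]}\|\delta_i(\Delta_I)\|^2$. Sum over $i$. □
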